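# SHARP BOUNDS ON HOW OFTEN THE GAUSS–NEWTON METHOD IS SUPERLINEAR FOR COMPOSITE FUNCTIONS NEAR A SMOOTH PROBLEM

Claude

*Autonomous unpublished manuscript*

This paper asks for how many data vectors $b$ the function $f(x)+h(c(x)-b)$, with $f$ and $c$ smooth and $h$ convex, can be minimized superlinearly by the generalized Gauss–Newton method. The function $h$ is any convex approximation to a smooth convex function $\bar h$. The data range over a small ball on which the smooth problem has a positive definite Gauss–Newton matrix $H$ and a positive definite Hessian $H+W$, with $W$ nonsingular. As $h\to\bar h$, the proportion of data with a superlinearly attractive minimizer is asymptotically at most the mean of $\min\{1,\det H/\det(H+W)\}$. If $\nabla^2\bar h$ is positive definite this bound is attained, with strongly unique minimizers, whatever the inertia of $W$. If $W$ is positive definite, the dimension of the space on which curvature is needed is asymptotically bounded below, in distribution, by an explicit sum of independent Bernoulli variables. Every sequence of polyhedral approximations attains this second bound.

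*Key words:* Composite Functions, Gauss–Newton Method, Strong Uniqueness, Structure Functionals, Reduced Curvature, Lower Bounds.

*AMS Subject Classification:* 90C30, 65K05, 41A52.

## 1. Introduction

The subject of this paper is the family of composite functions

$$F(x;b)=f(x)+h(c(x)-b), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable, $h:\mathbb R^m\to\mathbb R$ is convex, and $b\in\mathbb R^m$ is a vector of data. Write $g=\nabla f$ and $A=[\nabla c_1\cdots\nabla c_m]$. The standard local methods replace $x$ by $x+\delta$, where $\delta$ minimizes

$$\Psi(\delta;x)=f(x)+g(x)^T\delta+\tfrac12\delta^TB\delta+h(c(x)-b+A(x)^T\delta). \tag{1.2}$$

The choice $B=0$ is the *generalized Gauss–Newton method*. Other methods use $B$ to approximate

$$W(x,\lambda)=\nabla^2f(x)+\sum_{i=1}^m\lambda_i\nabla^2c_i(x). \tag{1.3}$$

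Womersley [18] showed that there are two regimes. At a strongly unique minimizer the Gauss–Newton method converges at a second order rate, as Cromme [4] and Jittorntrum and Osborne [9] had found for norms. At a nondegenerate, strictly complementary minimizer with $h$ polyhedral, $l$ structure functionals and second order sufficiency, the rate depends on the accuracy of $B$ after projection onto a space of dimension $n-l$.

The first result has since been extended to weak sharp minima [3], and the second to piecewise linear-quadratic $h$ [2, 16]. Regularity conditions of the second kind are known to hold for almost all perturbations of convex and semi-algebraic problems [6, 7]. The literature on strong uniqueness is surveyed in [10]. These results do not quantify how the data are divided between the two regimes, or how the division depends on $h$.

This matters because $h$ is often chosen by the user. Strong uniqueness comes from kinks in $h$, and kinks can be inserted by an arbitrarily small perturbation. One might therefore hope to bring nearly all data into the first regime by replacing a smooth function $\bar h$, such as a sum of squares, by a well designed convex function close to it. We determine how far this is possible.

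Let $H=A\nabla^2\bar hA^T$ and $W$ be evaluated at the solution of the smooth problem. Assume that $H$ and $H+W$ are positive definite and $W$ is nonsingular. Let $\kappa_1,\dots,\kappa_n$ be the eigenvalues of $H^{-1}W$, and put

$$\omega(b)=\frac{\det H}{\det(H+W)}=\prod_{i=1}^n\frac1{1+\kappa_i}. \tag{1.4}$$

Let $b$ range over a small ball, and let $h_j$ be any convex functions converging pointwise to $\bar h$.

In Section 4 it is shown that the proportion of data with a superlinearly attractive minimizer is asymptotically at most the mean of $\min\{1,\omega\}$. The bound covers multistep rates, and it covers minimizers which are not strongly unique. A similar bound holds for every prescribed linear rate.

In Section 5 functions $h_j$ are constructed which attain the bound with strongly unique minimizers, provided $\nabla^2\bar h$ is positive definite. Under these assumptions, therefore, the hope above is realized if and only if $\det(H+W)\le\det H$ throughout the ball.

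Section 6 treats the second regime when $W$ is positive definite. For every sequence of polyhedral $h_j$, the limiting distribution of $n-l$ is that of a sum of independent Bernoulli variables with means $\kappa_i/(1+\kappa_i)$, averaged over the ball. It does not depend on the shape or arrangement of the pieces of $h_j$, and no other convex approximation gives a smaller dimension in distribution.

Several tools are borrowed. The use of the proximal map to differentiate $\partial h$ follows Rockafellar [15]. The injectivity argument in Lemma 4.2 is of the kind used for displacement interpolation in optimal transport [11]. The construction in Lemma 5.1 is a lamination, in the spirit of convex integration [12]. The closest relatives of Theorem 6.1 are Steiner formulas and the continuity of mixed volumes [17], and the description of the face dimension of a random projection by conic intrinsic volumes [1]. We know of no earlier bound on the frequency of fast Gauss–Newton convergence which holds for all convex approximations.

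## 2. Preliminaries

A point $x^*$ is *stationary* for (1.1) if there is a multiplier $\lambda^*\in\partial h(y^*)$, where $y^*=c(x^*)-b$, with $g(x^*)+A(x^*)\lambda^*=0$. Every local minimizer is stationary.

Let $p(z)$ be the minimizer of $h(y)+\frac12\|y-z\|^2$. Then $\lambda\in\partial h(y)$ if and only if $y=p(y+\lambda)$. The map $p$ is nonexpansive and is the gradient of a convex function. Its derivative, where it exists, is therefore symmetric with eigenvalues in $[0,1]$.

Call a stationary point *regular* if, for some multiplier, $p$ has a derivative $D$ at $z^*=y^*+\lambda^*$ and

$$J=\begin{bmatrix}W&A(I-D)\\A^T&-D\end{bmatrix} \tag{2.1}$$

is nonsingular. Here $A$ and $W$ are evaluated at $x^*,\lambda^*$. The multiplier is then unique. Indeed, if $\lambda^*+\zeta$ is also a multiplier, then $A\zeta=0$ and $p$ is constant on the segment from $z^*$ to $z^*+\zeta$. Thus $D\zeta=0$, and $(0,\zeta)$ lies in the kernel of $J$.

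At a regular point let the $l$ columns of $\Phi$ be a basis of $\ker D$. Nonsingularity of $J$ implies that $A\Phi$ has rank $l$. Let the columns of $Z$ be an orthonormal basis of $\{s:s^TA\Phi=0\}$, and put $P=ZZ^T$. We call $r=n-l$ the *reduced dimension*.

Write the first $n$ rows of $J^{-1}$ as $[S\ \ R]$, where $S$ is $n\times n$, and define

$$K=RA^T=I-SW. \tag{2.2}$$

The second equality follows from $J^{-1}J=I$. Also $Sw=0$ if and only if $w=A\zeta$ for some $\zeta\in\ker D$. Hence

$$\ker S=\ker P,\qquad \operatorname{rank}S=r. \tag{2.3}$$

These definitions agree with those of [18] when $h$ is polyhedral. Suppose strict complementarity holds, so $\lambda^*$ is in the relative interior of $\partial h(y^*)$. Split a small vector $\zeta$ into $\zeta_1$ parallel to $\partial h(y^*)$ and $\zeta_2$ orthogonal to it. Then $\lambda^*+\zeta_1\in\partial h(y^*)=\partial h(y^*+\zeta_2)$, so $p(z^*+\zeta)=y^*+\zeta_2$. Thus $D$ is an orthogonal projection, and $l=\dim\partial h(y^*)$ is the number of structure functionals. The points $z$ at which strict complementarity fails lie in finitely many hyperplanes.

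Fast convergence will be understood in a weak sense, which makes the upper bound stronger. Let $e^{(k)}=x^{(k)}-x^*$ and $\theta\ge0$. We say $x^*$ has *Gauss–Newton factor at most $\theta$* if there is an integer $N\ge1$ such that, from every $x^{(0)}$ near $x^*$, some choice of $N$ Gauss–Newton steps gives

$$e^{(k)}=O(\|e^{(0)}\|)\quad(k\le N),\qquad \|e^{(N)}\|\le(\theta^N+o(1))\|e^{(0)}\| \tag{2.4}$$

as $x^{(0)}\to x^*$. If this holds with $\theta=0$, then $x^*$ is *superlinearly attractive*.

A minimizer is *strongly unique* if $F(x;b)\ge F(x^*;b)+\gamma\|x-x^*\|$ near $x^*$ for some $\gamma>0$. If $h$ is convex and globally Lipschitz, the Gauss–Newton method then satisfies $e^{(1)}=O(\|e^{(0)}\|^2)$ [18, Theorem 3.1]. The same follows for any finite convex $h$, because $h$ agrees near $y^*$ with a globally Lipschitz convex function and local minimizers of a convex model are global. So strongly unique minimizers are superlinearly attractive.

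Finally, vol denotes Lebesgue outer measure. We use the area formula [8, 3.1.8 and 3.2.3] in the following form. If a map $T$ from an open subset of $\mathbb R^m$ to $\mathbb R^m$ is differentiable at each point of a measurable set $E$, then

$$\int_E|\det T'|=\int_{\mathbb R^m}\#\big(E\cap T^{-1}(w)\big)\,dw. \tag{2.5}$$

Locally Lipschitz maps of this kind are differentiable almost everywhere and take null sets to null sets.

## 3. Basic estimates

The first estimate describes one step of any method based on (1.2).

**Lemma 3.1.** *Let $x^*$ be a regular stationary point. Let $\delta$ be a stationary point of (1.2), with $B$ in a fixed bounded set, and put $e=x-x^*$ and $e^+=e+\delta$. Then, as $e,e^+\to0$,*

$$e^+=S(W-B)\delta+o(\|e\|+\|e^+\|). \tag{3.1}$$

**Proof.** Put $y^+=c(x)-b+A(x)^T\delta$. There is a $\lambda^+\in\partial h(y^+)$ with $g(x)+B\delta+A(x)\lambda^+=0$. These vectors are bounded and each of their limit points is a multiplier at $x^*$, so $\lambda^+\to\lambda^*$. Hence $\zeta=y^++\lambda^+-z^*$ tends to zero, and

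$$y^+-y^*=D\zeta+o(\|\zeta\|),\qquad \lambda^+-\lambda^*=(I-D)\zeta+o(\|\zeta\|).$$

Expanding $g$, $c$ and $A$ about $x^*$ gives

$$J\begin{bmatrix}e^+\\ \zeta\end{bmatrix}=\begin{bmatrix}(W-B)\delta\\0\end{bmatrix}+o(\|e\|+\|e^+\|+\|\zeta\|).$$

As $J$ is nonsingular, $\zeta=O(\|e\|+\|e^+\|)$, and (3.1) follows. □

**Corollary 3.1.** *If a regular stationary point has Gauss–Newton factor at most $\theta$, then every eigenvalue $\mu$ of $K$ satisfies $|\mu|\ge1/(1+\theta)$.*

**Proof.** Let $w\in\mathbb C^n$ be nonzero with $w^TK=\mu w^T$. For the steps in (2.4), equations (2.2) and (3.1) give $Ke^{(k+1)}=(K-I)e^{(k)}+o(\|e^{(0)}\|)$. Hence

$$\mu^Nw^Te^{(N)}=(\mu-1)^Nw^Te^{(0)}+o(\|e^{(0)}\|).$$

Let $e^{(0)}\to0$ along a real unit vector $s$ which maximizes $|w^Ts|$. Then (2.4) yields $|\mu-1|\le\theta|\mu|$, so $1\le(1+\theta)|\mu|$. □

**Remarks.** (i) By (2.3) and (3.1), a sequence generated with bounded $B^{(k)}$ and converging to $x^*$ does so superlinearly if and only if $P(W-B^{(k)})\delta^{(k)}=o(\|\delta^{(k)}\|)$. This is the condition of Dennis–Moré type [5] found in [18, Section 6] for polyhedral $h$.

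(ii) Let $W$ be positive definite. If a fixed $B$ gives $e^+=o(\|e\|)$ from all nearby points, then $S(W-B)=0$, so $B$ has rank at least $r$. The matrix $B=WZ(Z^TWZ)^{-1}Z^TW$ has rank $r$ and satisfies the condition in (i). In this sense $r$ is the least rank of curvature information which gives a superlinear rate.

## 4. The Gauss–Newton method

From now on a bar marks quantities belonging to a smooth reference problem.

**Assumptions A**

(i) The function $\bar h:\mathbb R^m\to\mathbb R$ is convex, and is twice continuously differentiable near $y^0=c(x^0)-b^0$. The point $x^0$ is stationary for $\bar F(\cdot\,;b^0)$, with multiplier $\lambda^0=\nabla\bar h(y^0)$.

(ii) At this point $H=A\nabla^2\bar hA^T$ and $\nabla^2\bar F=H+W$ are positive definite.

(iii) At this point $W$ is nonsingular.

By (iii) there are open balls $\Omega_0$ about $x^0$ and $\Lambda$ about $\lambda^0$ with two properties. The matrix $W$ is nonsingular on $\Omega_0\times\Lambda$, and the solutions there of $g(x)+A(x)\lambda=0$ form the graph of a $C^1$ map $X:\Lambda\to\Omega_0$. Its derivative is $-W^{-1}A$.

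Fix a small closed ball $\Omega\subset\Omega_0$ about $x^0$, and then a small closed ball $U$ about $b^0$, so that the following hold.

- The function $\bar h$ is $C^2$ near $Y=c(\Omega)-U$, and $\nabla\bar h(Y)\subset\Lambda$.
- The matrices $H$ and $H+W$ are positive definite on $\Omega\times U$.
- For $b\in U$ the minimizer $\bar x(b)$ of $\bar F(\cdot\,;b)$ over $\Omega$ is interior.

Then $\bar x$ is $C^1$, and $\kappa_i(b)$ and $\omega(b)$ are defined at $\bar x(b)$ as in (1.4). Henceforth a *minimizer* of (1.1) means a minimizer over $\Omega$.

Call a convex function $h$ *admissible* if $\partial h(y)\subset\Lambda$ for all $y\in Y$ and all minimizers are interior for all $b\in U$. Suppose finite convex functions $h_j$ converge pointwise to $\bar h$. The convergence is then locally uniform, and $\partial h_j\to\nabla\bar h$ uniformly on $Y$ [14, Theorems 10.8 and 24.5]. Consequently all minimizers tend to $\bar x(b)$ uniformly on $U$, and $h_j$ is admissible for large $j$.

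**Lemma 4.1.** *Let Assumptions A hold, let $h$ be admissible, and let $x(b)$ be any selection of minimizers. For almost every $b\in U$ the minimizer is unique and regular, and $x(\cdot)$ is differentiable at $b$ with derivative $R$. If $h$ is polyhedral, strict complementarity also holds for almost every $b$.*

**Proof.** On the open set $\{z:z-p(z)\in\Lambda\}$ define the locally Lipschitz maps

$$\Gamma_t(z)=c\big(X(z-p(z))\big)-t\,p(z),\qquad 0<t\le1. \tag{4.1}$$

If $x$ is a minimizer for $b$ with multiplier $\lambda$, then $z=c(x)-b+\lambda$ satisfies $\Gamma_1(z)=b$. Wherever $p$ is differentiable,

$$\Gamma_t'=-A^TW^{-1}A(I-D)-tD. \tag{4.2}$$

For $t=1$ this is the Schur complement of $W$ in $J$.

Consider the points $z$ where $p$ is not differentiable, or $\Gamma_1'$ is singular, or (in the polyhedral case) strict complementarity fails. By (2.5) their image under $\Gamma_1$ is null. Discard this image and the boundary of $U$. Discard also the null set on which the Lipschitz function $V(b)=\min_\Omega F(\cdot\,;b)$ is not differentiable. For each remaining $b$ every minimizer is regular.

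Take such a minimizer $x$, with its $y$, $\lambda$ and $z$. For $\hat z$ near $z$ put $\hat y=p(\hat z)$, $\hat\lambda=\hat z-\hat y$, $\hat x=X(\hat\lambda)$ and $\hat b=\Gamma_1(\hat z)$. Since $h(\hat y)\le h(y)+\hat\lambda^T(\hat y-y)$ and $g=-A\lambda$,

$$V(\hat b)\le f(\hat x)+h(\hat y)\le V(b)-\lambda^T(\hat b-b)+O(\|\hat z-z\|^2).$$

As $\Gamma_1'(z)$ is nonsingular, this forces $\lambda=-\nabla V(b)$. Therefore $\lambda$, $x=X(\lambda)$ and $z$ are determined by $b$.

Now let $\hat b\to b$ arbitrarily, and let $\hat z$ correspond to $x(\hat b)$ and any of its multipliers. Compactness and the uniqueness just proved give $\hat z\to z$. From $\Gamma_1(\hat z)=\hat b$ we obtain

$$\hat z-z=\Gamma_1'(z)^{-1}(\hat b-b)+o(\|\hat b-b\|).$$

So $x(\cdot)$ is differentiable at $b$. Differentiating $g+A(z-p(z))=0$ and $c(x)-p(z)=b$ gives $J(dx,dz)=(0,db)$, whence $dx=R\,db$. □

The main idea is to move each data vector part of the way towards its fitted value, and then compare volumes. For $0<t<1$ put

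$$T_t(b)=tb+(1-t)c(x(b)),\qquad d_t(b)=\det\big(tI+(1-t)K\big). \tag{4.3}$$

For the reference problem $K=(H+W)^{-1}H$, so

$$\bar d_t(b)=\prod_{i=1}^n\frac{1+t\kappa_i}{1+\kappa_i}>0. \tag{4.4}$$

A subscript $j$ marks quantities belonging to $h_j$.

**Lemma 4.2.** *Let Assumptions A hold, let $0<t<1$, and let $C\subset U$ be compact. If $h$ is admissible and $U'$ is the set of full measure given by Lemma 4.1, then*

$$t^{m-n}\int_C|d_t|=\operatorname{vol}T_t(C\cap U'). \tag{4.5}$$

*If finite convex functions $h_j$ converge pointwise to $\bar h$, then*

$$\limsup_{j\to\infty}\int_C|d_{j,t}|\le\int_C\bar d_t. \tag{4.6}$$

**Proof.** We first show that $T_t$ is injective on $U'$. Let $b,\hat b\in U'$ have minimizers $x,\hat x$ and residuals $y=c(x)-b$, $\hat y=c(\hat x)-\hat b$. If $T_t(b)=T_t(\hat b)$, then $c(\hat x)-c(x)=t(\hat y-y)$. Hence

$$c(\hat x)-b=(1-t)y+t\hat y,\qquad c(x)-\hat b=ty+(1-t)\hat y.$$

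Convexity of $h$ now gives

$$F(\hat x;b)+F(x;\hat b)\le F(x;b)+F(\hat x;\hat b).$$

So $\hat x$ is also a minimizer for $b$. By uniqueness $\hat x=x$, and then $\hat y=y$ and $\hat b=b$.

On $U'$ we have $\det T_t'=\det(tI+(1-t)A^TR)=t^{m-n}d_t$. Thus (2.5) gives (4.5).

The maps $T_{j,t}$ converge uniformly to $\bar T_t$, so $T_{j,t}(C)$ eventually lies in any given neighbourhood of the compact set $\bar T_t(C)$. That set has volume $t^{m-n}\int_C\bar d_t$, and (4.6) follows. □

**Theorem 4.1.** *Let Assumptions A hold, and let $h_j$ be any finite convex functions converging pointwise to $\bar h$. For $\theta\ge0$ let $E_j(\theta)$ be the set of $b\in U$ for which a minimizer of $F_j(\cdot\,;b)$ has Gauss–Newton factor at most $\theta$. Then*

$$\limsup_{j\to\infty}\operatorname{vol}E_j(\theta)\le\int_U\min\{1,(1+\theta)^n\omega(b)\}\,db. \tag{4.7}$$

*In particular, the data with a superlinearly attractive minimizer have limiting volume at most $\int_U\min\{1,\omega\}$.*

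**Proof.** Let $C=\{b\in U:(1+\theta)^n\omega(b)\le1\}$, which is compact. Take $t>0$ so small that $\rho_t=(1-t)/(1+\theta)-t$ is positive. By Lemma 4.1 and Corollary 3.1, $|d_{j,t}|\ge\rho_t^n$ almost everywhere on $E_j(\theta)$ for large $j$. Hence (4.6) gives

$$\limsup_{j\to\infty}\operatorname{vol}(E_j(\theta)\cap C)\le\rho_t^{-n}\int_C\bar d_t.$$

As $t\to0$ the right side tends to $(1+\theta)^n\int_C\omega$. Adding $\operatorname{vol}(U\setminus C)$ proves (4.7). □

**Remarks.** (i) Superlinear attraction is more general than strong uniqueness, even on sets of positive measure. Take $n=m=1$, $f=x^2/2$ and $c=x$. Let $q$ be an increasing homeomorphism of $\mathbb R$ such that $q'=0$ almost everywhere and $q(\lambda)-\lambda$ is periodic. Define $h$ by $h'=q^{-1}$. Then $F$ is differentiable, so no minimizer is strongly unique.

In this example the Gauss–Newton map is $x\mapsto b+q(-x)$. Its fixed point is $x^*=-\lambda$, where $b=-\lambda-q(\lambda)$, and it is superlinearly attractive whenever $q'(\lambda)=0$. By (2.5) this occurs for half of the data in each period. That is the proportion allowed by (4.7) for $\bar h=y^2/2$.

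(ii) For data whose minimizer is unique and strongly unique, the bound $\int_U\min\{1,\omega\}$ does not need Assumption A(iii). At such a $b$ the growth inequality holds on all of $\Omega$ for some $\gamma>0$, so $x(\hat b)-x(b)=O(\|\hat b-b\|)$. By Stepanov's theorem [8, 3.1.9], $x(\cdot)$ is differentiable at almost all such $b$.

For $x-x(b)=O(\|s\|)$ we have $F(x;b+A^Ts)=F(x-s;b)+g^Ts+O(\|s\|^2)$. The growth inequality then gives $x(b+A^Ts)=x(b)+s+O(\|s\|^2)$. So $x'(b)A^T=I$ and $\det T_t'=t^{m-n}$, and the injectivity and volume arguments apply unchanged.

## 5. Strong uniqueness

We now show that (4.7) with $\theta=0$ is attained. When $W$ is indefinite the construction must orient the kinks with respect to both $H$ and $H+W$. This is done one direction at a time, on successively finer scales.

Write $H[\xi]=\xi^TH\xi$. Let $u:\mathbb R^n\to\mathbb R$ be periodic with respect to a lattice with half-open fundamental cell $\mathcal C$, and suppose $u+\frac12H[\cdot]$ is convex. Then $u$ is bounded and Lipschitz, and its generalized gradient is $\partial u(a)=\partial(u+\frac12H[\cdot])(a)-Ha$. Define

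$$M(u)=\frac1{\operatorname{vol}\mathcal C}\sum_{a\in\mathcal C}\operatorname{vol}\partial u(a).$$

At most countably many terms are nonzero. We use the fact that a continuous function is convex if and only if its distributional Hessian is positive semidefinite.

**Lemma 5.1.** *Let $H$ and $Q$ be positive definite $n\times n$ matrices, and let $0<M_0<\min\{\det H,\det Q\}$. There is a periodic function $u$ such that $u+\frac12H[\cdot]$ and $u+\frac12Q[\cdot]$ are both convex and $M(u)>M_0$.*

**Proof.** Scaling down the matrix with the larger determinant only strengthens the conclusion, so assume $\det H=\det Q$. We use induction on $n$.

If $n=1$, then $H=Q=\sigma$, say. The 1-periodic function equal to $\frac12\sigma s(1-s)$ on $[0,1]$ has the required convexity, and $M(u)=\sigma$.

Let $n>1$. Since the determinants agree, $H^{-1}-Q^{-1}$ is neither positive nor negative definite. Its quadratic form therefore vanishes at a unit vector. After a rotation we may assume

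$$(H^{-1})_{nn}=(Q^{-1})_{nn}=1/\sigma.$$

Write $\xi=(\xi_1,s)\in\mathbb R^{n-1}\times\mathbb R$, and let $H_1$ and $Q_1$ be the leading blocks of order $n-1$. Both blocks have Schur complement $\sigma$. Thus

$$\det H_1=\det Q_1=\det H/\sigma,$$

and subtracting $\sigma$ from the last diagonal entry of $H$ or $Q$ leaves a positive semidefinite matrix.

By induction there is a function $u_1$ for the pair $H_1,Q_1$ with $\sigma M(u_1)>M_0$. Choose $\eta\in(0,1)$ with $(1-\eta)^{n-1}\sigma M(u_1)>M_0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to 1 near 0.

Let $C_0>0$ and $0<\varepsilon<\min\{\frac12,\sigma/(2C_0)\}$ be constants to be chosen. Let $w$ be a 1-periodic function whose second derivative on $[-\frac12,\frac12)$ is

$$-\sigma+C_0\mathbf 1_{\{|s|<\varepsilon\}}$$

plus a point mass $\sigma-2C_0\varepsilon$ at 0. Such a function exists because the total mass is zero. Define

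$$u(\xi_1,s)=(1-\eta)\varepsilon^2\chi(s/\varepsilon)\,u_1(\xi_1/\varepsilon)+w(s),\qquad |s|\le\tfrac12, \tag{5.1}$$

and extend $u$ with period 1 in $s$.

Consider the Hessian of $u+\frac12H[\cdot]$. The point mass makes a positive semidefinite contribution, which we set aside. For $\varepsilon\le|s|\le\frac12$ the remainder is $H-\operatorname{diag}(0,\dots,0,\sigma)\succeq0$. For $|s|<\varepsilon$, since $\nabla^2u_1\succeq-H_1$, the remainder is bounded below by

$$\begin{bmatrix}\eta H_1&v\\v^T&C_0+v_0\end{bmatrix}.$$

The functions $v$ and $v_0$ are formed from $H$, $\sigma$, $\chi'\nabla u_1$ and $\chi''u_1$. They are bounded independently of $\varepsilon$ and $C_0$, so this matrix is positive semidefinite once $C_0$ is large. The same argument applies to $Q$. Fix a $C_0$ which serves for both.

Near $s=0$ the variables in (5.1) separate. Hence $\partial u(\varepsilon a,0)$ is the product of $(1-\eta)\varepsilon\,\partial u_1(a)$ and an interval of length $\sigma-2C_0\varepsilon$. If $\mathcal C_1$ is a cell for $u_1$, then $\varepsilon\mathcal C_1\times[-\frac12,\frac12)$ is a cell for $u$. Therefore

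$$M(u)\ge(1-\eta)^{n-1}(\sigma-2C_0\varepsilon)M(u_1),$$

which exceeds $M_0$ for small $\varepsilon$. □

**Theorem 5.1.** *Let Assumptions A hold, and let $\nabla^2\bar h$ be positive definite on $Y$. There are convex functions $h_j$, converging to $\bar h$ uniformly on $\mathbb R^m$, such that*

$$\operatorname{vol}\{b\in U:F_j(\cdot\,;b)\text{ has a strongly unique minimizer}\}\to\int_U\min\{1,\omega(b)\}\,db. \tag{5.2}$$

**Proof.** Put $\omega_1=\min\{1,\omega\}$ and $\bar y(b)=c(\bar x(b))-b$. Fix $\tau$ with $0<\tau<\min_U\omega_1$.

*Step 1: a periodic model.* Fix $b^1$ in the interior of $U$. Evaluate $A$, $H$, $Q=H+W$ and $G=\nabla^2\bar h$ at the solution for $b^1$. For small $\eta>0$, Lemma 5.1 applied to $(1-\eta)H$ and $Q$ gives a function $u$ with $M(u)>(\omega_1(b^1)-\tau)\det Q$. For a phase $\varphi\in\mathbb R^n$ consider the convex function

$$\psi_\varphi(\xi)=\tfrac12Q[\xi]+u(\xi+\varphi).$$

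If $\varphi\in a+Q^{-1}\operatorname{int}\partial u(a)$, then $\xi_\varphi=a-\varphi$ is its strongly unique minimizer. These open sets of phases are therefore disjoint for different $a$. Their union is periodic and fills a fraction $M(u)/\det Q$ of each cell.

Hence there is a compact subset $\Theta$ of the torus of phases, of relative measure greater than $\omega_1(b^1)-\tau$, and a constant $\gamma>0$, such that

$$\psi_\varphi(\xi)\ge\psi_\varphi(\xi_\varphi)+\gamma\|\xi-\xi_\varphi\|\qquad(\varphi\in\Theta,\ \xi\in\mathbb R^n). \tag{5.3}$$

Comparison with $\xi=0$ shows that $\xi_\varphi$ is interior to the ellipsoid $\mathcal E=\{\xi:Q[\xi]\le8\sup|u|\}$.

*Step 2: a convex perturbation.* Put $L=H^{-1}AG$. Then $LA^T=I$. Also $L^THL\preceq G$, because $G^{1/2}A^TH^{-1}AG^{1/2}$ is an orthogonal projection.

Let $U_1\subset U$ be a small closed ball about $b^1$. Let $\chi:\mathbb R^m\to[0,1]$ be smooth and equal to 1 near $\bar y(U_1)$, with compact support in an open set where $\nabla^2\bar h\succeq(1-\eta/2)G$. Define

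$$h(y)=\bar h(y)+\varepsilon^2\chi(y)\,u(Ly/\varepsilon+\varphi). \tag{5.4}$$

On that open set the Hessian of $h$ is at least $(1-\eta/2)G-(1-\eta)G-O(\varepsilon)I$. Off the support of $\chi$ we have $h=\bar h$. So for small $\varepsilon$ the function $h$ is convex for every $\varphi$.

*Step 3: the minimizers.* For $b\in U_1$ use $s=L(c(x)-c(\bar x(b)))$ as coordinates near $\bar x(b)$. This is legitimate for small $U_1$, since $LA^T=I$ at $b^1$. In these coordinates

$$\bar F(x;b)-\bar F(\bar x(b);b)=\tfrac12Q_b[s]+\rho_b(s).$$

Here $Q_b\to Q$ as $b\to b^1$, while $\rho_b(0)=0$ and $\nabla\rho_b(s)=o(\|s\|)$ uniformly on $U_1$. For small $U_1$ and small $s$ the right side is at least $\frac14Q[s]$.

As $\varepsilon\to0$ the minimizers for (5.4) tend uniformly to $\bar x(b)$. Comparing their values with $F(\bar x(b);b)$ then shows that they have the form $s=\varepsilon\xi$ with $\xi\in\mathcal E$. On $\mathcal E$,

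$$\frac{F(x;b)-\bar F(\bar x(b);b)}{\varepsilon^2}=\psi_{\varphi(b)}(\xi)+\tfrac12(Q_b-Q)[\xi]+\varepsilon^{-2}\rho_b(\varepsilon\xi),$$

where $\varphi(b)=\varphi+L\bar y(b)/\varepsilon$.

If first $U_1$ and then $\varepsilon$ are small enough, the sum of the last two terms has Lipschitz constant at most $\gamma/2$ on $\mathcal E$. By (5.3) the minimizer is then unique and strongly unique whenever $\varphi(b)\in\Theta$.

For fixed $b$, if $\varphi$ is uniformly distributed on the torus then so is $\varphi(b)$. By Fubini's theorem some $\varphi$ gives $\varphi(b)\in\Theta$ on a subset of $U_1$ of volume at least $(\omega_1(b^1)-\tau)\operatorname{vol}U_1$.

*Step 4: patching.* Steps 1–3 apply to all sufficiently small balls about each interior point of $U$. We may also require that $\omega_1$ varies by at most $\tau$ on each ball. By Vitali's covering theorem, finitely many disjoint balls of this kind cover $U$ except for a set of volume at most $\tau$.

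The map $\bar y$ is injective, because $y=\bar y(b)$ implies $b=c(X(\nabla\bar h(y)))-y$. The images of the balls are therefore disjoint compact sets, and the cutoffs $\chi$ can be given disjoint supports.

Add all the corresponding perturbations to $\bar h$. For small $\varepsilon$ the sum is convex and within $\tau$ of $\bar h$. For data in one ball, only the perturbation belonging to that ball is nonzero near the minimizers, so Step 3 still applies. Strong uniqueness thus holds on a set of volume at least

$$\int_U\omega_1-\tau(1+2\operatorname{vol}U).$$

Letting $\tau\to0$ gives the sequence $h_j$. Theorem 4.1 supplies the matching upper limit. □

**Remark.** The eigenvalues enter only through their product. If $n=2$ and $(\kappa_1,\kappa_2)=(3,-0.8)$ at $b^0$, the solution is an unstable fixed point of the Gauss–Newton iteration for $\bar h$. Yet $\omega=1.25$, so arbitrarily small convex perturbations give local second order convergence for a proportion of the nearby data as close to 1 as desired.

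## 6. Reduced curvature

In this section $W$ is positive definite. Define $\beta_k(b)$ by

$$\sum_{k=0}^n\beta_k(b)t^k=\prod_{i=1}^n\frac{1+t\kappa_i(b)}{1+\kappa_i(b)}. \tag{6.1}$$

Thus $\beta_k$ is the probability of $k$ successes in $n$ independent trials with success probabilities $\kappa_i/(1+\kappa_i)$. Let $r_j(b)$ be the reduced dimension at the minimizer of $F_j(\cdot\,;b)$. By Lemma 4.1 it is defined almost everywhere when $j$ is large.

**Theorem 6.1.** *Let Assumptions A hold with $W$ positive definite, and let $h_j$ be finite convex functions converging pointwise to $\bar h$. Let $0\le k\le n$.*

(a) *For every such sequence,*

$$\limsup_{j\to\infty}\operatorname{vol}\{b\in U:r_j(b)\le k\}\le\int_U(\beta_0+\dots+\beta_k). \tag{6.2}$$

(b) *If every $h_j$ is polyhedral, then*

$$\lim_{j\to\infty}\operatorname{vol}\{b\in U:r_j(b)=k\}=\int_U\beta_k. \tag{6.3}$$

**Proof.** The matrix $W$ is nonsingular on the connected set $\Omega_0\times\Lambda$, so it is positive definite there. In Steps 1 and 2, $h$ is any admissible function.

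*Step 1: the coefficients of $d_t$.* At a regular minimizer suppose $SWs=\nu s$, where $s\in\mathbb C^n$ is nonzero. By the definition of $S$ there is a $\zeta$ with

$$(1-\nu)Ws=A(I-D)\zeta,\qquad \nu A^Ts=D\zeta.$$

Let $\dagger$ denote the conjugate transpose. Multiplying the first equation by $(\nu s)^\dagger$ gives

$$(\nu^\dagger-|\nu|^2)\,s^\dagger Ws=\zeta^\dagger D(I-D)\zeta\ge0.$$

So the eigenvalues $\nu_i$ of $SW$ are real and lie in $[0,1]$. By (2.3) at most $r$ of them are nonzero. From (2.2),

$$d_t=\prod_{i=1}^n(1-\nu_i+t\nu_i)=\sum_{k=0}^n\alpha_kt^k, \tag{6.4}$$

where $\alpha_k\ge0$, $\sum_k\alpha_k=1$, and $\alpha_k=0$ for $k>r$.

If $h$ is polyhedral, then $D$ is an orthogonal projection for almost every $b$. Solving the system with matrix (2.1) then gives $S=Z(Z^TWZ)^{-1}Z^T$. So $SW$ is idempotent of rank $r$, and $d_t=t^r$.

*Step 2: $T_t$ is continuous and takes null sets to null sets.* Let $x$ be a minimizer with multiplier $\lambda$. The function $f+\lambda^Tc$ is strictly convex on $\Omega$ and is stationary at $x$. For any other $\hat x\in\Omega$,

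$$F(\hat x;b)-F(x;b)\ge(f+\lambda^Tc)(\hat x)-(f+\lambda^Tc)(x)>0.$$

The minimizer is therefore unique for every $b\in U$, and so $x(\cdot)$ and $T_t$ are continuous.

Let $\mathcal N\subset U$ be a Borel null set. By (4.1), $T_t(\mathcal N)\subset\Gamma_t(\Gamma_1^{-1}(\mathcal N))$. By (2.5), $\Gamma_1'$ is singular almost everywhere on $\Gamma_1^{-1}(\mathcal N)$.

Suppose $p$ is differentiable at such a point and $\Gamma_1'\zeta=0$, and put $v=A(I-D)\zeta$. Taking the inner product of this equation with $(I-D)\zeta$ and using (4.2) gives

$$v^TW^{-1}v+\zeta^TD(I-D)\zeta=0.$$

Hence $v=0$, then $D\zeta=0$, and so $\Gamma_t'\zeta=0$. Thus $\Gamma_t'$ is also singular almost everywhere on $\Gamma_1^{-1}(\mathcal N)$, and $T_t(\mathcal N)$ is null. Equation (4.5) now becomes

$$t^{m-n}\int_Ud_t=\operatorname{vol}T_t(U). \tag{6.5}$$

*Step 3: passage to the limit.* The map $\bar T_t$ is injective and $C^1$, with nonsingular derivative. Let $C$ be a compact subset of the open set $\bar T_t(\operatorname{int}U)$. Choose $\rho>0$ so that the closed ball of radius $\rho$ about each $w\in C$ lies in that open set.

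When $\sup_U\|T_{j,t}-\bar T_t\|\le\rho$, the continuous map

$$v\mapsto w+v-T_{j,t}(\bar T_t^{-1}(v))$$

takes this ball into itself. Brouwer's theorem gives a fixed point, so $w\in T_{j,t}(U)$. Hence $C\subset T_{j,t}(U)$ for large $j$.

Exhausting $\bar T_t(\operatorname{int}U)$ by such sets $C$, and using (6.5) and (4.6), we obtain

$$\int_Ud_{j,t}\to\int_U\bar d_t\qquad(0<t<1).$$

Both sides are polynomials in $t$ of degree at most $n$, so their coefficients converge. That is, $\int_U\alpha_{j,k}\to\int_U\beta_k$ for each $k$.

By (6.4) the indicator function of $\{r_j\le k\}$ is at most $\alpha_{j,0}+\dots+\alpha_{j,k}$, which proves (a). For polyhedral $h_j$, the coefficient $\alpha_{j,k}$ is almost everywhere the indicator function of $\{r_j=k\}$, which proves (b). □

**Remarks.** (i) The reduced curvature methods discussed in [18] are economical when $n-l$ is small. In the setting of Theorem 6.1, the mean of $n-l$ over $U$ is asymptotically at least the mean of $\operatorname{tr}W(H+W)^{-1}$. Equality holds for all polyhedral approximations.

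(ii) In the polyhedral case $K$ is singular at almost every $b$ with $r>0$. By Corollary 3.1 those minimizers have no finite Gauss–Newton factor. A polyhedral approximation thus gains a second order rate on a proportion $\omega$ of the data, and loses (2.4) for every $\theta$ on the rest.

## 7. Least squares problems

Let $f=0$ and $\bar h(y)=\frac12\|y\|^2$. Then $H=AA^T$, and the residual $y$ is normal to the model surface $c(\Omega)$. The numbers $\kappa_i$ are $\|y\|$ times the principal curvatures of the surface in the direction of $y$. The classical Gauss–Newton method has linear factor $\max_i|\kappa_i|$ (see [13]). The choice $\bar h(y)=\|y\|$ gives the same $\kappa_i$ when $y\ne0$, so Theorems 4.1 and 6.1 also cover norms approaching the Euclidean norm.

The sum $\sum_i\kappa_i$ is the inner product of $y$ with the trace of the second fundamental form, which is the mean curvature vector. If that vector vanishes, the inequality of the arithmetic and geometric means gives $\omega\ge1$. So when the model is a minimal surface, Theorem 5.1 gives a limiting proportion of 1 near any data satisfying Assumptions A. If the mean curvature vector does not vanish, then $\omega<1$ for all sufficiently small residuals along any normal making an acute angle with it. Near such data, provided $W$ is nonsingular, no sequence of convex approximations achieves the proportion 1.

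The obstruction can be severe even for a mild problem. Let $c$ parametrize part of the unit sphere in $\mathbb R^{n+1}$, and let $b^0$ lie at distance $\tau>0$ outside the sphere. Then every $\kappa_i$ equals $\tau$, and $\omega=(1+\tau)^{-n}$.

Take $n=100$, $\tau=0.05$ and $U$ small, so that the least squares iteration reduces the error by a factor of about 20 at each step. In the limit, no convex approximation is superlinearly attractive on as much as 1% of the data. None achieves the factor $\theta=0.025$ on as much as 10%. For every polyhedral approximation, the limiting distribution of $n-l$ is close to binomial with 100 trials and success probability $1/21$.

Three questions are left open. The bound (4.7) is shown to be sharp only for $\theta=0$. For indefinite $W$ the functions of Theorem 5.1 are neither norms nor polyhedral, and we have not shown that the bound can be attained within those classes. For singular $W$ the upper bound has been proved only for strongly unique minimizers.
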